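# Wave Patterns Can Impose a Coupling-Independent Limit on Oscillation Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pacemaker tissues keep better time than their cells. Kori, Kawamura and Masuda quantified this effect for weakly noisy phase oscillators. On an undirected network synchronized in phase, the coefficient of variation (CV) of the cycle-to-cycle period falls with system size until it reaches a floor, and stronger coupling lowers the floor. We determine how far this theory extends to heterogeneous cells locked in a wave pattern. We use the same linearized model, with an undirected network and a coupling function satisfying $f''(0)\neq0$. Lags between neighbors are confined to an interval around zero on which $f$ increases without inflection.

We construct networks on which a relative frequency difference $\varepsilon$ keeps the normalized CV of almost every cell above a constant multiple of $\sqrt\varepsilon$ in the large-size limit, however strong the coupling. This happens although long-time phase diffusion vanishes in that limit. We then prove that no network is worse in order of magnitude: a wave changes the normalized CV, in root mean square over cells, by at most a constant times the square root of the relative shift of the collective frequency. Finally, on large periodic lattices in two and three dimensions, with a frequency range no larger than the collective frequency, waves without winding have a vanishing relative effect on every cell as the coupling grows.

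## Author Summary

Cells in a biological clock differ in their natural periods, and a synchronized tissue often carries a wave that spreads from a group of fast cells. It has been suggested that the size of this group decides how regular the rhythm is. We show, in a standard weak-noise model, that this is not generally true of the variation from one cycle to the next. On strongly coupled square and cubic lattices, such a wave hardly matters. On certain branching networks it matters greatly, even when its source is arbitrarily large, because most cells then inherit the noise of a few relay cells. The average effect of a gentle wave is bounded in terms of the difference between the frequency of the tissue and the mean frequency of its isolated cells.

## Introduction

The heartbeat and the circadian rhythm are far more regular than the oscillations of the isolated cells that produce them [1,2]. Kori, Kawamura and Masuda [3] developed a theory of this collective enhancement of temporal precision. For in-phase synchrony on an undirected network of $N$ cells, they showed that the CV follows the law $1/\sqrt N$ up to a crossover size $N^*$ and then saturates. The crossover size grows with the coupling strength $\kappa$, in proportion to $\kappa$ for well-connected networks. Their simulations with heterogeneous, nearly in-phase cells behaved similarly.

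When the coupling function is not odd, heterogeneous frequencies generate waves [4,5], and the linearized dynamics become asymmetric. The closest previous work on such states concerns phase diffusion over infinitely many cycles. Masuda, Kawamura and Kori [6] expressed this diffusion through the left zero eigenvector of the Jacobian. Cross [7] related it to the size of the wave source by a mapping to Anderson localization. Allen and Cross [8] treated spirals, and Maiale [9] gave error bounds for approximations of the eigenvector. On the basis of [6], it was proposed in [3] that the fivefold gain in precision measured in the suprachiasmatic nucleus (SCN) [2] might reflect a source of about 25 cells.

However, the variation over one cycle involves all relaxation modes. General formulas for it are available [3,10,11], and downstream elements can be more regular than the clock that drives them [12]. To our knowledge, there has been no bound on the effect of a wave on cycle-to-cycle precision that is uniform in network size and coupling strength.

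In this paper, we obtain such a bound and show that its order is optimal, within the linearized model and under the assumptions stated below. We first construct networks on which a wave prevents $N^*$ from growing without bound as $\kappa$ increases. We then prove the matching upper bound for all undirected networks. Next, we show that Euclidean lattices are far from this worst case. Finally, we discuss the interpretation of experiments. All proofs are given in **Methods**.

## Results

### Model

Following [3], we consider

$$\dot\phi_i=\omega_i+\kappa\sum_{j=1}^N A_{ij}f(\phi_j-\phi_i)+\sqrt D\,\xi_i(t), \tag{1}$$

where the $\xi_i$ are independent standard white noises. The network is connected and undirected, with $A_{ij}=A_{ji}\ge0$ and $A_{ii}=0$. We write $\bar\omega$ for the mean of the $\omega_i$ and $\sigma=\max_i\omega_i-\min_i\omega_i$ for their range.

The function $f$ is $2\pi$-periodic and $C^3$, with

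$$f(0)=0,\qquad f'(0)=1,\qquad \gamma\equiv f''(0)\ne0 .$$

An example is $f(x)=\sin x+\gamma(1-\cos x)$. We fix $a_0\in(0,\pi)$ such that $f'>0$ and $f''\neq0$ on $[-a_0,a_0]$. Throughout, $c$ and $C$ denote positive constants that depend only on $f$ and $a_0$ and may change from line to line.

A locked state $\phi_i=\Omega t+\psi_i$, with $\Omega>0$, satisfies

$$\Omega=\omega_i+\kappa\sum_jA_{ij}f(\psi_j-\psi_i). \tag{2}$$

We call it *regular* if, on every link, $\psi_j-\psi_i$ is congruent modulo $2\pi$ to a lag $\Delta_{ij}\in[-a_0,a_0]$. It is *without winding* if real $\psi_i$ can be chosen with $\Delta_{ij}=\psi_j-\psi_i$. The total phase difference across the network is unrestricted.

Regular states are stable. Small deviations from them obey

$$\dot\theta=-\kappa L\theta+\sqrt D\,\xi,\qquad (Lx)_i=\sum_jw_{ij}(x_i-x_j),\qquad w_{ij}=A_{ij}f'(\Delta_{ij}). \tag{3}$$

Let $\tau=2\pi/\Omega$ and $K=\kappa\tau$. The scaling factor of cell $i$ is

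$$\mu_i=\lim_{t\to\infty}\frac{{\rm var}[\theta_i(t+\tau)-\theta_i(t)]}{D\tau}.$$

In the theory of [3], $\sqrt{\mu_i}$ is the CV normalized by that of an isolated cell with the same period. Our theorems concern $\mu_i$ as defined by Eq. (3). Its average over cells is denoted by $\langle\mu\rangle$.

We compare $\mu_i$ with two quantities. The first is its value for identical, in-phase cells with the same $A$, $\kappa$ and $\tau$ [3]:

$$\mu_i^0=\frac1N+\sum_{k=2}^N\frac{1-e^{-K\lambda_k}}{K\lambda_k}\bigl(u_i^{(k)}\bigr)^2. \tag{4}$$

Here $\lambda_k$ and $u^{(k)}$ are the eigenvalues and orthonormal eigenvectors of the Laplacian $L_0$ of $A$.

The second is the long-time factor $\mu_{\rm long}=\sum_iv_i^2$, where $vL=0$ and $\sum_iv_i=1$. It is written $V_{11}/N$ in [3], and its reciprocal is the effective size of the wave source [6,7].

### Theory

#### A wave can create a floor that stronger coupling does not remove

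We use two networks, a *tree* and a *comb*, defined in **Methods**. Both are undirected, satisfy $\sum_jA_{ij}\le1$, and hang from a fully connected *source* of $n$ cells. The tree has bounded degree away from the source and does not depend on $\kappa$ or $\sigma$. The comb depends on $T\equiv\kappa/\sigma$ and has at most $n^2T^C$ cells.

**Theorem 1.** *Let $0<\sigma\le\omega/2$, $T\ge C$ and $n\ge CT$. Give the source cells the frequency $\omega+\sigma\,{\rm sgn}\,\gamma$ and all other cells the frequency $\omega$. Then both networks have a regular state without winding, with the following properties.*

*(i) For every cell, $\mu_i^0\le C\log(2+K)/K$ on the tree and $\mu_i^0\le C/K$ on the comb.*

*(ii) $\mu_{\rm long}\le1/n$.*

*(iii) $\mu_i\ge c\,\sigma\tau$ for all cells except a fraction of at most $CT/n$.*

Thus one fixed sequence of trees, with fixed frequencies, satisfies

$$\liminf_{N\to\infty}\langle\mu\rangle\ge c\,\frac{\sigma}{\omega}\qquad\text{for every }\kappa\ge C\sigma . \tag{5}$$

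The crossover size, defined as the reciprocal of the floor, is at most $C\omega/\sigma$ at all these coupling strengths. With identical cells it would grow at least as $\kappa/\log\kappa$.

The comb shows that the effect can appear at a size polynomial in $\kappa/\sigma$. It also shows that the effect can occur on a network whose in-phase precision is of the same order as that of all-to-all coupling.

The mechanism is as follows. The wave makes each cell attend mainly to its upstream neighbor. A long chain of single cells then fluctuates about as much as one isolated cell. Most cells lie in pools at the ends of such chains. A pool filters its input over a time of order $1/\sigma$, whatever the value of $\kappa$, and so passes a fraction of order $\sigma\tau$ of the one-cycle variance.

#### No undirected network is worse in order of magnitude

**Theorem 2.** *For every connected undirected network, all natural frequencies, every $\kappa>0$ and every regular state,*

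$$\frac1N\sum_{i=1}^N\Bigl(\sqrt{\mu_i}-\sqrt{\mu_i^0}\Bigr)^2\le C\,\tau\,|\Omega-\bar\omega| . \tag{6}$$

*For a state without winding, the right-hand side is at most $C\sigma\tau$.*

The constant does not depend on the size, degrees, weights or spectral gap of the network, or on $\kappa$. Equation (4) therefore predicts the normalized CV in any regular wave state, with a root-mean-square error of at most $C\sqrt{|\Omega-\bar\omega|/\Omega}$.

In Theorem 1, the left-hand side of Eq. (6) is at least $c\sigma\tau$ once $K$ and $n/T$ are large enough. Hence Eq. (6) is optimal up to its constant, for arbitrarily small relative heterogeneity.

The average over cells cannot be replaced by a maximum. We show in **Methods** that some cells of the comb have $\mu_i\ge c$, however small $\sigma\tau$ and $1/K$ are.

#### On lattices, the in-phase theory holds cell by cell

Consider the periodic lattice of side $n\ge3$ in dimension $d\in\{1,2,3\}$, with $N=n^d$ and $A_{ij}=1/(2d)$ between nearest neighbors. Here $\mu_i^0=\mu^0$ does not depend on $i$.

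**Theorem 3.** *Let the positive frequencies $\omega_i$ be arranged arbitrarily, and let $\kappa\ge C\sigma$. Put $g=\sqrt{\sigma/\kappa}+1/n$. In the regular state without winding, which exists and is unique up to a common phase, $\mu_{\rm long}\le Cg^d$ and*

$$|\mu_i-\mu^0|\le C\Bigl(g^d+\frac gK\int_0^K(1+t)^{(1-d)/2}\,dt\Bigr)\qquad\text{for every }i. \tag{7}$$

*If $\sigma\le\Omega$ and $K\ge2$, then $\mu_i\le C\mu^0$ for every $i$. If also $n^2\ge K$, then*

$$\Bigl|\frac{\mu_i}{\mu^0}-1\Bigr|\le\begin{cases}C/\log K,& d=2,\\[2pt] C\log K/\sqrt K,& d=3.\end{cases} \tag{8}$$

These bounds are uniform in $N$. They apply to lattices that contain arbitrarily many wavelengths.

## Discussion

We found that the worst-case effect of a regular wave without winding on the normalized CV, in root mean square over cells, has order $\sqrt{\sigma/\Omega}$ for small $\sigma/\Omega$. The in-phase formula of [3] extends to heterogeneous cells up to this error. The unlimited growth of $N^*$ with coupling strength does not extend to all undirected networks, but it does extend to periodic lattices.

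The size of the wave source does not determine cycle-to-cycle precision. In Theorem 1 the source is arbitrarily large and the floor remains. In the regime of Eq. (8), $\mu_{\rm long}/\mu_i\to0$ as $K\to\infty$, and the floor is the one that identical cells would have. In a strongly coupled lattice model of the SCN, $1/\mu_i$ would therefore reflect the local coupling rather than the number of source cells. We have not optimized our constants, so this is a statement about scaling and not a numerical analysis of the data in [2].

As in [3], the noise is taken to be weak at fixed network size, and phase slips are neglected. Large $K$, the regime in which [3] derives $N^*\propto\kappa$, is treated as a regime of Eq. (1). We do not justify phase reduction there. It remains open whether the floor in Eq. (5) also occurs for independent random frequencies.

## Methods

### Locked states without winding

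For a regular state without winding, evaluating Eq. (2) at a maximum and at a minimum of $\psi$ gives $\min_i\omega_i\le\Omega\le\max_i\omega_i$.

Such a state is unique up to a common phase. Indeed, let $\psi$ and $\psi'$ be two of them, with $\Omega\ge\Omega'$. At a maximum of $\psi-\psi'$, Eq. (2) and the monotonicity of $f$ give $\Omega\le\Omega'$. Equality forces every neighbor to be a maximum too, so $\psi-\psi'$ is constant.

### Representations of the scaling factor

This subsection collects auxiliary facts. They hold for any weights $w_{ij}$ that are positive exactly on the links of $A$. A label $0$ refers to the case $w=A$. We put

$$\mathcal E(x)=x^*L_0x=\tfrac12\sum_{i,j}A_{ij}|x_i-x_j|^2 .$$

We measure time in units of $1/\kappa$. Then $P_t=e^{-tL}$ is the transition matrix of the random walk that jumps from $i$ to $j$ at rate $w_{ij}$. Its $i$th row $p_t$ converges exponentially to $v$. Solving Eq. (3) gives $\mu_i=U_i(K)/K$, where

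$$U_i(t)=\int_0^t\|p_u\|^2du+\int_0^\infty\|p_{u+t}-p_u\|^2du=\frac2\pi\int_0^\infty(1-\cos\nu t)\,\|G_i(\nu)\|^2d\nu . \tag{9}$$

Here $G_i$ is the $i$th row of $G(\nu)=({\rm i}\nu+L)^{-1}$. The second equality is Plancherel's theorem for $u\mapsto p_{u+t}-p_u$, with $p_u=0$ for $u<0$.

Define the antisymmetric matrices

$$F_u=P_u(L-L^\top)P_u^\top=P_u\dot P_u^\top-\dot P_uP_u^\top,\qquad J^{(s)}=\int_s^\infty F_u\,du,\qquad J=J^{(0)} .$$

The matrix $J$ is a version of the irreversible circulation of a linear stochastic system [13,14].

Differentiating Eq. (9) gives $U_i'(t)=\|v\|^2-2\int_0^\infty\dot p_{t+u}\cdot p_u\,du$. Integration by parts gives

$$(P_tJ^{(s)})_{ii}=\|v\|^2-p_{t+s}\cdot p_s-2\int_s^\infty\dot p_{t+u}\cdot p_u\,du .$$

Hence, for every $s\ge0$,

$$U_i'(t)=p_{t+s}\cdot p_s-2\int_0^s\dot p_{t+u}\cdot p_u\,du+(P_tJ^{(s)})_{ii}. \tag{10}$$

In particular, $U_i'(t)=(P_t)_{ii}+(P_tJ)_{ii}$ and $(U_i^0)'(t)=(P_t^0)_{ii}$.

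**Lemma.** *(a) For an integer $r\ge1$, the maximum of $|J_{xy}|$ over pairs at graph distance at least $r$, if there are any, is attained at distance $r$.*

*(b) $\max|J_{xy}|\le\max|w_{xy}-w_{yx}|/(w_{xy}+w_{yx})$, where the second maximum is over links.*

*(c) $U_i(t)\le t$.*

*Proof.* Integrating $\dot F_u=-LF_u-F_uL^\top$ gives $LJ+JL^\top=L-L^\top$. For $x\ne y$, this reads

$$\sum_zw_{xz}(J_{xy}-J_{zy})+\sum_zw_{yz}(J_{xy}-J_{xz})=w_{yx}-w_{xy}. \tag{11}$$

By antisymmetry, it suffices to maximize $J_{xy}$. Choose a maximizing pair in (a) at the smallest possible distance. If this distance exceeded $r$, the right-hand side of Eq. (11) would vanish and every term on the left would be nonnegative. A closer pair would then be maximizing too. This proves (a).

For $r=1$, the maximizing pair is a link, and all terms on the left are again nonnegative. Keeping only $z=y$ in the first sum and $z=x$ in the second gives $(w_{xy}+w_{yx})J_{xy}\le w_{yx}-w_{xy}$. This proves (b).

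Finally, $U_i'(t)=(P_t)_{ii}+\sum_{j\ne i}(P_t)_{ij}J_{ji}\le1$, which proves (c). ∎

### Networks

We may assume $\gamma>0$. Otherwise we replace $f(x)$ by $-f(-x)$ and $\psi$ by $-\psi$, and reflect all frequencies about $\omega$. This leaves $L$ unchanged. The only property of $K$ used below is $K=\sigma\tau T\le2\pi T$, which holds in both cases because $\Omega\ge\omega/2\ge\sigma$.

Put $f_-(b)=-f(-b)$. On $[0,a_0]$, $f$ is strictly convex and $f_-$ is strictly concave, so $f/f_-$ strictly increases. Set

$$a=a_0/2,\qquad q=f(a)/f_-(a)>1 .$$

Both networks consist of groups of cells arranged in a rooted tree. The root is the source, in which every pair of cells is linked with weight $1/n$. Every other group $\Gamma$ is linked to its parent by all possible links, with equal weights of total $W_\Gamma$.

*Tree.* All groups below the source are single cells. Generation $j=0,\dots,n^2$ has $n_j=2^{\lfloor j\log_2q\rfloor}$ cells, each with $W=q^j/n_j$. For $j<n^2$, each has $n_{j+1}/n_j$ children. The parent of generation $0$ is the source.

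*Comb.* A path of $n^2$ single cells, called hubs, hangs from the source. Each hub has $W=1$. From each hub hangs a tooth, which is a path of $m=\lceil C_0\log T\rceil$ groups. The $j$th group of a tooth has $\lceil q^j\rceil$ cells and $W=(q-1)q^{j-1}$. In the last tooth we take $W=q^j$ instead. The large constant $C_0$ is fixed in the proof.

Finally, we multiply all weights by a constant so that $\sum_jA_{ij}\le1$. Every group below the source then satisfies $c|\Gamma|\le W_\Gamma\le C|\Gamma|$. If it is not a leaf, the values of $W$ over its children sum to $qW_\Gamma$.

### Proof of Theorem 1

*In-phase precision.* We have

$$U_i^0(K)\le e\,[(L_0+1/K)^{-1}]_{ii}=e\max_{x\neq0}\frac{x_i^2}{\mathcal E(x)+\|x\|^2/K}.$$

Let $o$ be a tree cell or a hub. Let $\Lambda_0=\{o\},\Lambda_1,\dots,\Lambda_l$ be, respectively, the generations of its descendants or the groups of its tooth. The links between $\Lambda_{j-1}$ and $\Lambda_j$ have equal weights, are spread evenly over both sets, and have total weight at least $cq^j$. By the Cauchy–Schwarz inequality, the means of $x$ over these two sets differ by at most $Cq^{-j/2}\mathcal E(x)^{1/2}$. Summing over $j$ shows that the square of each mean is at most $C(\mathcal E(x)+\|x\|^2/|\Lambda_l|)$.

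In the comb, $|\Lambda_l|\ge q^m\ge T$ for large $C_0$. The value at a cell of $\Lambda_j$ differs from the mean over $\Lambda_{j-1}$ by at most $C\mathcal E(x)^{1/2}$.

In the tree, every cell $i$ is within $C\log(2+K)$ links of a cell $o$ with $|\Lambda_l|\ge K$. Thus $(x_i-x_o)^2\le C\log(2+K)\mathcal E(x)$.

The value at a source cell differs from the source mean by at most $C\mathcal E(x)^{1/2}$, and the square of that mean is at most $\|x\|^2/n$. These estimates prove (i).

*The wave.* We seek phases that are constant on groups. Let $b_\Gamma$ be the lag of $\Gamma$ behind its parent, and let $\epsilon=(\Omega-\omega)/\kappa$. Below the source, Eq. (2) becomes

$$f(b_\Gamma)=\epsilon\frac{|\Gamma|}{W_\Gamma}+\sum_{\Gamma'\text{ child of }\Gamma}\frac{W_{\Gamma'}}{W_\Gamma}f_-(b_{\Gamma'}). \tag{12}$$

We have $qf_-(a_0)<f(a_0)$. Therefore, for large $T$ and $0<\epsilon\le1/T$, Eq. (12) defines lags $b_\Gamma\in(0,a_0]$ recursively from the leaves. They are continuous in $\epsilon$.

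The remaining equation, for the source, is $\epsilon=1/T-W_of_-(b_o)/n$, where $o$ is its child. Since $n\ge CT$, the intermediate value theorem gives a solution $\epsilon\in[1/(2T),1/T]$.

By detailed balance, $v_i$ is constant on groups and is multiplied by $f'(-b_\Gamma)/f'(b_\Gamma)<1$ on passing from a parent to its child $\Gamma$. Its maximum is thus attained on all $n$ source cells. Hence $\mu_{\rm long}\le\max_iv_i\le1/n$, which is (ii).

*Size of the lags.* Convexity and concavity give $af'(a)>f(a)=qf_-(a)>qaf'(-a)$. We can therefore fix $a'\in(0,a)$ with

$$\varrho\equiv qf'(-a')/f'(a')<1 .$$

Since $f(a')<qf_-(a')$, there is $\lambda\in(1,2)$ with $f(\lambda a')\le qf_-(a')$. By convexity and concavity again, $f(\lambda b)\le qf_-(b)$ for $0\le b\le a'$. For a group that is not a leaf, Eq. (12) now yields

$$b_\Gamma\ge\lambda\min\Bigl(a',\ \min_{\Gamma'\text{ child of }\Gamma}b_{\Gamma'}\Bigr). \tag{13}$$

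In the tree, and within each tooth, the lag depends only on the height above the leaves. At the leaves it is at least $c/T$. By Eq. (13), it grows at least geometrically until it first reaches $a'$, at some height $l_0\le C\log T$. The lags up to this height sum to at most $C$.

We call a group at height $l_0$, together with its descendants, a *pool*. We take $C_0$ large enough that $l_0\le m/2$ in each tooth. By Eq. (13), every group outside the source and the pools has lag at least $a'$, and so do its children.

*Passage times.* The walk generated by $L$ projects to a Markov chain on groups. At every cell outside the source, convexity gives

$$\sum_jw_{ij}(\psi_j-\psi_i)=\sum_jA_{ij}\Delta_{ij}f'(\Delta_{ij})\ge\sum_jA_{ij}f(\Delta_{ij})=\epsilon .$$

Thus $\psi$ increases along the walk at mean rate at least $\epsilon$. It varies by at most $C$ over a pool and its parent. By optional stopping, the mean exit time from a pool is at most $CT$ from any starting cell. By the Markov property, its second moment is at most $2(CT)^2$.

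Now regard each pool as one leaf vertex. At any other vertex below the source, the holding time has second moment at most $C$. The next step from such a vertex is to the parent with probability at least $1/(1+\varrho)>1/2$. From a pool, the next step is always to the parent. Comparison with a biased walk on the integers shows that the number $\Theta$ of steps needed to pass from a vertex to its parent satisfies $\Pr(\Theta\ge l)\le Ce^{-cl}$.

Let $\zeta$ be the duration of this passage, and let $l$ be the distance to the nearest pool at or below the starting vertex. A pool can be visited only if $\Theta\ge l$. Conditioning on the sequence of vertices gives

$${\rm E}[\zeta^2]\le C\,{\rm E}[\Theta^2]+CT^2\,{\rm E}[\Theta^2;\Theta\ge l]\le C+CT^2e^{-cl}. \tag{14}$$

The constants here do not depend on $C_0$. We fix $C_0$ so large that ${\rm E}[\zeta^2]\le C$ at every hub.

Take a cell $i$ whose group is at distance more than $2T^2$ from the source. This excludes a fraction of at most $C(T^2+n)/n^2\le CT/n$ of the cells. Among the ancestors of $i$ within distance $2T^2$, at least $T^2$ are single cells $h$ outside the pools.

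The hitting time $\zeta_{ih}$ of such a cell is a sum of at most $2T^2$ independent passage times. Along this sequence, $l$ increases by one at each step, except at hubs. Summing Eq. (14) gives

$${\rm var}[\zeta_{ih}]\le CT^2 .$$

*The lower bound.* The $h$th column of $G(\nu)$ solves $({\rm i}\nu+L)x=0$ away from $h$. Hence

$$G_{jh}={\rm E}[e^{-{\rm i}\nu\zeta_{jh}}]\,G_{hh}.$$

In particular, $|G_{jh}|\le|G_{hh}|$. The equation at $h$ then gives $1\le(\nu+2L_{hh})|G_{hh}|$, so $|G_{hh}|\ge c$ for $0<\nu\le1$.

For a small constant $\delta$ and $\nu\le\delta/T$, we also have

$$|{\rm E}[e^{-{\rm i}\nu\zeta_{ih}}]|\ge1-\tfrac12\nu^2\,{\rm var}[\zeta_{ih}]\ge\tfrac12 .$$

Summing over $h$ gives $\|G_i(\nu)\|^2\ge cT^2$ in this range. Since $\nu K\le2\pi\delta\le1$ there, Eq. (9) yields

$$\mu_i\ge\frac cK\int_0^{\delta/T}\nu^2K^2T^2\,d\nu\ge c\,\frac KT=c\,\sigma\tau .$$

This proves (iii). ∎

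If $K\ge1$ and $i$ is a hub with at least $\lceil K^2\rceil$ hubs above it, the nearest $\lceil K^2\rceil$ of them satisfy ${\rm var}[\zeta_{ih}]\le CK^2$. The last calculation, with $K$ in place of $T$, gives $\mu_i\ge c$, as stated after Theorem 2.

### Proof of Theorem 2

Let $B=L-L_0$ and

$$\beta_i=\sum_{j:A_{ij}>0}\frac{(w_{ij}-A_{ij})^2}{\min(w_{ij},A_{ij})}.$$

We prove the following inequality for any weights that are positive exactly on the links of $A$, where $\|\cdot\|_F$ is the Frobenius norm:

$$\int_0^\infty\nu^2\|G(\nu)-G^0(\nu)\|_F^2\,d\nu\le C\sum_i\beta_i . \tag{15}$$

*Equation (15) implies the theorem.* Apply the triangle inequality in Eq. (9) and use $1-\cos\nu K\le\nu^2K^2/2$. With Eq. (15), this gives

$$\sum_i\Bigl(\sqrt{\mu_i}-\sqrt{\mu_i^0}\Bigr)^2\le CK\sum_i\beta_i .$$

On $[-a_0,a_0]$, the function $f(x)+f(-x)$ has the sign of $\gamma$ and modulus at least $cx^2$. Using the symmetry of $A$ and summing Eq. (2) over $i$, we obtain

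$$\sum_i\beta_i\le C\sum_{i,j}A_{ij}\Delta_{ij}^2\le C\Bigl|\sum_{i,j}A_{ij}f(\Delta_{ij})\Bigr|=\frac{CN|\Omega-\bar\omega|}{\kappa}.$$

Equation (6) follows.

*Adding a damping term.* Set

$$Q=2\,{\rm diag}(\beta_i),\qquad H=L+Q,\qquad H_0=L_0+Q,\qquad R(\nu)=({\rm i}\nu+H)^{-1}.$$

The Cauchy–Schwarz inequality gives

$$|(Bx)_i|^2\le\beta_i\sum_j\min(w_{ij},A_{ij})\,|x_i-x_j|^2 . \tag{16}$$

Consequently,

$$|x^*Bx|\le\bigl(x^*Qx\;\mathcal E(x)\bigr)^{1/2}\le\tfrac12x^*H_0x .$$

Thus $x^*Hx$ lies in the sector $|\arg z|\le\pi/6$, and $\|R(\nu)\|\le2/\nu$ in operator norm.

Put $Y(\nu)=\nu(G-G^0)$. Multiplying by ${\rm i}\nu+H$ verifies that

$$Y=RQY-\nu RBG^0 . \tag{17}$$

We bound the two terms separately.

*The second term.* Since $B\mathbf 1=0$,

$$\int_0^\infty\|BG^0\|_F^2\,d\nu=\frac\pi2\sum_i\sum_{k\ge2}\frac{(Bu^{(k)})_i^2}{\lambda_k}=\frac\pi2\sum_i\max_{\mathcal E(x)=1}(Bx)_i^2\le\frac\pi2\sum_i\beta_i ,$$

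where the last step uses Eq. (16). As $\|\nu R\|\le2$, this term satisfies the required bound.

*The first term.* Fix $z>0$. Part (c) of the Lemma and Eq. (9) at $t=1/z$ give $\int_z^{2z}\nu^2\|G_j\|^2d\nu\le Cz$. The same holds for $G^0$. Hence every row of $Y$ satisfies

$$\int_z^{2z}\|Y_j\|^2d\nu\le Cz .$$

For $z\le\nu\le2z$, we have $\|R(\nu)(z+H)\|=\|I+(z-{\rm i}\nu)R(\nu)\|\le4$. The matrix $(z+H)^{-1}$ has nonnegative entries, because it is the resolvent of a killed walk. Minkowski's inequality, applied to each row of $(z+H)^{-1}QY$, therefore gives

$$\int_z^{2z}\|RQY\|_F^2\,d\nu\le Cz\|y\|^2,\qquad y=(z+H)^{-1}Q\mathbf 1=\mathbf 1-z(z+H)^{-1}\mathbf 1 . \tag{18}$$

We compare $y$ with its symmetric counterpart. Let $x=z(z+H_0)^{-1}\mathbf 1$, so that $(L_0x)_i=z(1-x_i)-2\beta_ix_i$. Let $x^2$ denote the entrywise square. By Eq. (16),

$$2x_i(Bx)_i\le\beta_ix_i^2+\sum_jw_{ij}(x_i-x_j)^2 .$$

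Therefore

$$(Lx^2)_i=2x_i(Lx)_i-\sum_jw_{ij}(x_i-x_j)^2\le2zx_i(1-x_i)-3\beta_ix_i^2 .$$

It follows that $((z+H)x^2)_i\le z(2x_i-x_i^2)\le z$. Applying $(z+H)^{-1}$ gives, entrywise,

$$0\le y\le\mathbf 1-x^2\le2(\mathbf 1-x)=2(z+H_0)^{-1}H_0\mathbf 1 .$$

We insert this in Eq. (18) and integrate against $dz/z$. By the spectral theorem for $H_0$,

$$\log2\int_0^\infty\|RQY\|_F^2\,d\nu\le C\int_0^\infty\|(z+H_0)^{-1}H_0\mathbf 1\|^2dz=C\,\mathbf 1^\top H_0\mathbf 1=2C\sum_i\beta_i .$$

This proves Eq. (15). ∎

### Proof of Theorem 3

We write $|x-y|$ for graph distance, $\nabla$ for a nearest-neighbor difference, and $\hat t=1+|t|$. Functions and weights on the periodic lattice are extended periodically to $\mathbb Z^d$ when needed.

*The free walk on $\mathbb Z^d$.* For complex $t$ with $|\arg t|\le\pi/4$ and for $j=0,1$,

$$|\nabla^jP_t^0(x,y)|\le C\,\hat t^{-(d+j)/2}e^{-2|x-y|/\sqrt{\hat t}} . \tag{19}$$

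To see this, write the kernel as the Fourier integral of $e^{-t\lambda(k)}$ over $[-\pi,\pi]^d$, with $\lambda(k)=d^{-1}\sum_l(1-\cos k_l)$. Shift each $k_l$ by $\pm2{\rm i}/\sqrt{\hat t}$. After the shift, ${\rm Re}(t\lambda)\ge c|t||k|^2-C$. A difference contributes a factor of at most $C(|k|+\hat t^{-1/2})$. Integration gives Eq. (19).

We also use the parabolic Harnack inequality on $\mathbb Z^d$ [15], in the following form. For bounded $\chi\ge0$, $t\ge1$ and $|x-y|\le\sqrt t$,

$$(P_t^0\chi)(y)\le C(P_{2t}^0\chi)(x).$$

*The lags are at most $C\sqrt{\sigma/\kappa}$.* That non-odd coupling favors locking in large lattices goes back to [4,16]. We derive the estimate that we need from the Cole–Hopf substitution used in [4,5,7].

Consider a state without winding whose largest lag $\ell$ is at most a small constant $a_1\le a_0$. Put $\chi=e^{\gamma\psi}$. Since $f(x)=(e^{\gamma x}-1)/\gamma+O(|x|^3)$, Eq. (2) gives

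$$|L_0\chi|\le\eta\chi,\qquad\eta=C(\sigma/\kappa+\ell^3).$$

Here $\eta$ is small, and we may assume that it is positive. It follows that $e^{-\eta t}\chi\le P_t^0\chi\le e^{\eta t}\chi$. Applying the Harnack inequality at $t=1/\eta$ and iterating along a path, we get

$$\chi(y)\le Ce^{C_1\sqrt\eta\,|x-y|}\chi(x).$$

Now choose $t$ of order $1/\eta$ with $\hat t\le1/(C_1^2\eta)$. The identity $\chi=P_t^0\chi+\int_0^tP_u^0L_0\chi\,du$ and Eq. (19) give

$$|\nabla\chi|\le C(t^{-1/2}+\eta\sqrt t)\chi\le C\sqrt\eta\,\chi .$$

Thus $\ell^2\le C(\sigma/\kappa+\ell^3)$. For small enough $a_1$, this implies $\ell\le C\sqrt{\sigma/\kappa}$, which is at most $a_1/2$ when $\kappa\ge C\sigma$.

To obtain the state, deform the frequencies linearly from a constant to the given profile, keeping $\psi_1=0$. The derivative of Eq. (2) with respect to $(\psi,\Omega)$ is invertible because $L$ is irreducible. The bound just proved keeps the branch at $\ell\le a_1/2$. The implicit function theorem and compactness therefore continue it to the end of the deformation. Uniqueness was shown above.

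We conclude that $|w_{ij}-A_{ij}|\le Cg$. We may assume that $g$ is smaller than any fixed constant. Otherwise Eq. (7) and the bound on $\mu_{\rm long}$ hold because all the factors lie in $[0,1]$. Set $s=g^{-2}\le n^2$.

*The walk up to time $2s$.* Let $k_t(x,y)=\hat t^{-d/2}e^{-c|x-y|/\sqrt{\hat t}}$. We claim that, on the periodic lattice, the following bounds hold entrywise for $0\le t\le2s$:

$$P_t^0+\hat t\,|\dot P_t^0|\le Ck_t,\qquad|P_t-P_t^0|+\hat t\,|\dot P_t-\dot P_t^0|\le Cg\sqrt{\hat t}\,k_t . \tag{20}$$

We also claim that

$$\sum_z|P_s(x,z)-P_s(y,z)|\le C_2\,g\,|x-y| . \tag{21}$$

On $\mathbb Z^d$, expand

$$P_t=\sum_{m\ge0}(-1)^m\int_{u_0+\dots+u_m=t}P^0_{u_0}BP^0_{u_1}\cdots BP^0_{u_m}$$

along the ray through $t$, where $|\arg t|\le\pi/4$ and $|t|\le3s$. Multiply each kernel by the submultiplicative weight $e^{|x-y|/\sqrt{\hat t}}$. By Eq. (19), the weighted $P_u^0$ is dominated by a convolution kernel with sum at most $C$ and maximum at most $C\hat u^{-d/2}$. For $BP_u^0$ there is an extra factor $Cg|u|^{-1/2}$.

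Use the maximum for a factor with $|u_j|\ge|t|/(m+1)$ and the sum for all other factors. The weighted $m$th term is then at most

$$C^{m+1}(m+1)^{d/2}\,\hat t^{-d/2}\,\frac{(g\sqrt{|t|})^m}{(m/2)!}.$$

Summing over $m\ge1$ gives the bound on $P_t-P_t^0$. The bounds on time derivatives follow from Cauchy's estimate on a disc of radius $t/2$ when $t\ge1$. When $t\le1$, they follow from $\dot P^0=-L_0P^0$ and $\dot P-\dot P^0=-L(P-P^0)-BP^0$.

For Eq. (21), put a difference on the first factor and use sums for all factors. This gives $C/\sqrt s$ for neighboring $x$ and $y$, and we add along a path. Finally, summing over periodic images preserves all these bounds, with a smaller $c$, because $\hat t\le3n^2$.

*The contribution of later times.* We show that

$$M\equiv\max_{x,y}|J^{(s)}_{xy}|\le Cg^d . \tag{22}$$

Equation (20) gives, for $u\le2s$,

$$|F_u(x,y)|\le C\hat u^{-1-d/2}e^{-c|x-y|/\sqrt{\hat u}} . \tag{23}$$

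In particular, $|J^{(s)}-J^{(2s)}|\le Cg^d$ entrywise. The matrix $J^{(2s)}=P_sJ^{(s)}P_s^\top$ has zero diagonal, so Eq. (21) gives $|J^{(2s)}_{xy}|\le C_2g|x-y|M$.

Put $r=\lfloor1/(2C_2g)\rfloor$, which is at least $1$ and at least $c/g$. Then

$$|J^{(s)}_{xy}|\le Cg^d+M/2\qquad\text{for }|x-y|\le r .$$

For $|x-y|\ge r$, integrating Eq. (23) over $0\le u\le s$ gives

$$|J_{xy}-J^{(s)}_{xy}|\le Cr^{-d}\le Cg^d .$$

Thus $|J_{xy}|\le Cg^d+M/2$ at distance $r$. By part (a) of the Lemma, the same holds at all larger distances. Using the last display once more, we obtain $M\le Cg^d+M/2$. This proves Eq. (22).

*Calculation of Eq. (7).* First, $\mu_{\rm long}\le\max_iv_i\le\max_{x,y}P_s(x,y)\le Cg^d$, because $v=vP_s$.

We apply Eq. (10) with $s=g^{-2}$ to both $L$ and $L_0$. By Eqs. (20) and (22), its first and last terms have modulus at most $Cg^d$.

If $t\ge s$, every entry of $\dot P_{t+u}=P_{t+u-s}\dot P_s$ has modulus at most $Cs^{-1-d/2}$. The integral in Eq. (10) is then also bounded by $Cg^d$, for both networks.

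If $t\le s$ and $d\ge2$, Eq. (20) bounds the difference of the two integrands by

$$\|\dot p_{t+u}-\dot p^0_{t+u}\|_\infty+\|\dot p^0_{t+u}\|_\infty\|p_u-p_u^0\|_1\le Cg(1+t+u)^{-(d+1)/2}.$$

Its integral over $u$ is at most $Cg\,\hat t^{(1-d)/2}$.

If $t\le s$ and $d=1$, we use $U_i'=(P_t)_{ii}+(P_tJ)_{ii}$ instead. Part (b) of the Lemma gives $|J_{xy}|\le Cg$, and Eq. (20) gives $|(P_t-P_t^0)_{ii}|\le Cg$.

In every case,

$$|U_i'(t)-(U_i^0)'(t)|\le C\bigl(g^d+g\,\hat t^{(1-d)/2}\bigr).$$

Averaging over $0\le t\le K$ gives Eq. (7).

*Calculation of Eq. (8).* The free return probability satisfies $(P_t^0)_{ii}\ge c(\hat t^{-d/2}+1/N)$. Hence

$$\mu^0\ge c\Bigl(\frac1N+\frac1K\int_0^K\hat t^{-d/2}dt\Bigr).$$

If $\sigma\le\Omega$ and $K\ge2$, then $\sigma/\kappa\le2\pi/K$ and $g^d\le C(K^{-d/2}+1/N)\le C\mu^0$. Together with $g\,\hat t^{(1-d)/2}\le g^d+\hat t^{-d/2}$, this gives $\mu_i\le C\mu^0$.

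If also $n^2\ge K$, then $g\le C/\sqrt K$. For $d=2$, the error in Eq. (7) is at most $C/K$, whereas $\mu^0\ge c\log K/K$. For $d=3$, the error is at most $CK^{-3/2}\log K$, whereas $\mu^0\ge c/K$. This proves Eq. (8). ∎
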